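\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{Minimal time control of a landfill with a saturated singular arc:\\ a direct proof and two corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the minimal time problem for the landfill model of Rapaport, Bayen, Sebbah, Donoso and Torrico, under the hypotheses of their main theorem: the singular line meets the extended target, but the singular control saturates before it. Taking the orbits of full re-circulation as coordinates, we obtain the optimal feedback, the prior saturation point and the switching curve from a pointwise comparison, without the Maximum Principle. Two examples show that the theorem, as stated in the arXiv version, is not always true. We prove a corrected version under the same hypotheses, and deduce the original statement in every case where it holds.
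\end{abstract}

\section{Introduction}

The organic waste stored in a landfill has to dissolve before bacteria can consume it. An operator can speed this up by re-circulating the leachate, but too much dissolved substrate inhibits the bacteria. Rapaport, Bayen, Sebbah, Donoso and Torrico \cite{R} described this trade-off with a planar model and asked how to bring both substrates below given thresholds in minimal time. Their main result \cite[Theorem 1]{R} concerns the case where the singular control exceeds its upper bound. Optimal trajectories then leave the singular arc early, at a point of \emph{prior saturation}, and a switching curve appears above the arc.

Saturated singular arcs have also been studied in \cite{SJ,BMM,BC}. In particular, Bayen and Cots \cite{BC} establish prior saturation for a class of planar systems under a strict Legendre--Clebsch condition. We know of no proof of the landfill synthesis other than that of \cite{R}, which applies the Pontryagin Maximum Principle and eliminates extremals region by region.

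Here we compare trajectories directly. A trajectory crosses the orbits of full re-circulation in a fixed order. The cost of crossing a given orbit depends on the place of crossing, and its derivative along the orbit has the sign of the slope of the growth curve. Moving every crossing to a cheaper place shows at once that an optimal trajectory is determined by two numbers. No adjoint vector is needed, and neither abnormal extremals nor the corner of the target require a separate study. The only result quoted from control theory is Filippov's existence theorem.

The ingredients have classical origins. Writing time as a line integral is Miele's clock form \cite{Mi}, and most rapid approach paths are discussed in \cite{SS}. The comparison adapts the treatment of monotonicity constraints by blocked intervals \cite{A}, or ironing \cite{My}, and the ordering of minimizers is as in \cite{To}. The function $\varphi$, the extended target and the use of the orbit through the end singular state come from \cite{R}, but none of its results is used. All our references to that paper are to its arXiv version.

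Two clauses of \cite[Theorem 1]{R} turn out to be false in general. Stopping the pump need not be optimal on the whole extended target, even for Haldane growth and linear solubilization. Also, the switching curve may extend to the right of the prior saturation point. Theorem \ref{main} gives the optimal feedback under the original hypotheses, and Corollary \ref{cor} says exactly when it reduces to the original formula.

Section \ref{sec-model} recalls the problem. Section \ref{sec-comp} contains the comparison argument, and Section \ref{sec-const} studies the control $u=0$. The proof is completed in Section \ref{sec-main}. Section \ref{sec-concave} sharpens the result for a class of kinetics that includes Haldane growth with linear solubilization, and Section \ref{sec-ex} presents the two examples.

\section{Model and preliminaries}\label{sec-model}

We write $S=(x,s)$ for the unsolubilized and solubilized substrates $(S_1,S_2)$. Our $a,b,s^\star,x^\star,x_m,\bar x$ stand for $\underline S_1,\underline S_2,S_2^\star,S_1^\star,S_1^{\min},\overline S_1$ in \cite{R}. The symbol $\wedge$ denotes the minimum, and ``increasing'' and ``decreasing'' are meant strictly. The dynamics is
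\begin{equation}\label{sys}
\dot x=-uf(x),\qquad \dot s=uf(x)-\mu(s)X,\qquad X:=M-x-s,
\end{equation}
on $\D:=\{x\ge0,\ s\ge0,\ x+s<M\}$, with measurable controls $u(t)\in[0,1]$. Note that $\dot X=\mu X$. The target is $\T:=[0,a]\times[0,b]$, where $a,b>0$ and $a+b<M$. The functions $f$ and $\mu$ are $C^1$ and satisfy the following hypotheses.

\medskip
\noindent{\bf H0.} $f$ is increasing and $f(0)=0$.

\smallskip
\noindent{\bf H1.} $\mu(0)=0$, $\mu$ is increasing on $[0,s^\star]$, and it is positive and decreasing on $[s^\star,\infty)$.

\medskip
As in \cite[Section 6]{R}, we have $b<s^\star<M$. The state stays on the singular line $\Delta:=\{s=s^\star\}$ under the control
\[
u_s(x):=\mu(s^\star)(M-x-s^\star)/f(x).
\]
This function decreases and equals $1$ at a single point $x_m\in(0,M-s^\star)$, so it is admissible only for $x\ge x_m$. For states with $x\le a$, set
\[
\varphi(x,s):=\int_b^s\frac{\mu'(r)\mu(b)}{\mu(r)^2}\,\frac{M-x-b}{M-x-r}\,dr ,
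\]
and define
\[
\A:=\{S\in\D\;;\;x\le a,\ \varphi(x,s\wedge s^\star)\le1\},\qquad
\E_0:=\A\setminus\T,\qquad x^\star:=\sup\{x\;;\;(x,s^\star)\in\A\}.
\]
The set $\E_0$ is the part of the extended target of \cite{R} that lies in $\D\setminus\T$. Throughout the paper we assume H0, H1 and the condition of \cite[Theorem 1]{R}:
\begin{equation}\label{hyp}
0<x^\star<x_m .
\end{equation}

The function $\varphi$ is non-positive for $s\le b$, increasing in both variables for $b<s\le s^\star$, and decreasing in $s$ for $s\ge s^\star$. Hence $\A$, which is closed in $\D$, has two properties.
\begin{enumerate}[label=(P\arabic*)]
\item If $(x,s)\in\A$, $x'\le x$ and $s'\le s$, then $(x',s')\in\A$ and $\varphi(x',s')\le1$. The inequality is strict if $x'<x$.
\item $\A$ contains all states with $x\le x^\star$, and $\varphi<1$ when $x<x^\star$. The other points of $\A$ lie strictly below $\Delta$.
\end{enumerate}

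The target can always be reached: use $u=1$ until $x\le a$, then $u=0$. Filippov's theorem \cite{F} applies to $C^1$ systems that are affine in a control ranging over a compact interval, and whose trajectories stay in a compact set. It states that a reachable closed target is reachable in minimal time. We denote this time by $V(S)$. A tail of an optimal trajectory is optimal, and may be replaced by any other optimal tail.

We call a feedback optimal if, from every state, some optimal trajectory obeys it at all times. At a switching point a feedback takes the value of the outgoing arc. With this convention, \cite[Theorem 1]{R} reads as follows (see \cite[Proposition 8]{R} for the range $x\ge\bar x$).

\medskip
\noindent{\bf Statement (F).} \emph{There are $\bar x\in(x_m,M-s^\star)$ and a function $\zeta$, with $\zeta>s^\star$ on $(x^\star,\bar x)$ and $\zeta=s^\star$ on $[\bar x,M-s^\star)$, such that an optimal feedback satisfies
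\[
u=\left|\begin{array}{ll}
0&\text{if } S\in\E_0 \text{ or } s>\zeta(x),\\
u_s(x)&\text{if } s=s^\star \text{ and } x>\bar x,\\
1&\text{if } S\notin\E_0 \text{ and } s<s^\star,
\end{array}\right.
\]
and switches to $u=1$ on the graph of $\zeta$ over $(x^\star,\bar x]$.}

\section{Comparison principle}\label{sec-comp}

For $0<c<M$, the \emph{orbit} $c$ is the trajectory issued from $(c,0)$ with $u=1$. It is a graph $s=h(x,c)$, $0<x\le c$, and
\begin{equation}\label{h}
h_x=\frac{\mu X}{f}-1,\qquad h_c=\exp\int_x^c\frac{\mu-\mu'X}{f}\,d\xi>0,
\end{equation}
where the second formula solves the variational equation. Every state with $x>0$ lies on exactly one orbit. Indeed, backward in time $x$ grows at a rate bounded below while $X$ stays positive, so $s$ must vanish. We call $c$ the \emph{label} of the state. It is a $C^1$ function of the state, and $c\ge x+s$.

Along an orbit $x\to0$ and $X$ converges, which forces $s\to0$. Moreover $\ddot s=-ff'-\mu^2X<0$ wherever $\dot s=0$. Thus $s$ first increases and then decreases to $0$.

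Let $\gamma(x)$ be the label of $(x,s^\star)$, and put $c_m:=\gamma(x_m)$. The derivative $\gamma'=(1-u_s)/h_c$ has the sign of $x-x_m$. So the orbits $c<c_m$ stay below $\Delta$, while an orbit $c\ge c_m$ is on or above $\Delta$ exactly over an interval $[\alpha(c),\beta(c)]$ containing $x_m$. Here $\alpha$ and $\beta$ are the decreasing and the increasing inverse branches of $\gamma$.

The cost of crossing the orbit $c$ at abscissa $x$ is measured by
\[
w(x,c):=\frac{h_c}{\mu X}>0 .
\]

\begin{lemma}\label{clock}
Along any trajectory with $x>0$, both $x$ and $c$ are non-increasing. Suppose that $(x,c)$ goes from $(x_0,c_0)$ to $(y,c_f)$, with $s(t)>0$ for $t>0$. Let $\chi(c)$ be the abscissa of the last point of the trajectory on the orbit $c$. Then $\chi$ is non-decreasing and the duration is
\begin{equation}\label{time}
\int_y^{x_0}\frac{dx}{f(x)}+\int_{c_f}^{c_0}w(\chi(c),c)\,dc .
\end{equation}
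Furthermore $w_x=(\mu'/\mu)\,w$. Hence $w(\cdot,c)$ is decreasing on $[\alpha(c),\beta(c)]$ and increasing on each interval where the orbit $c$ is below $\Delta$.
\end{lemma}

\begin{proof}
Differentiating $s=h(x,c)$ along \eqref{sys} gives $h_c\dot c=-(1-u)\mu X$. Therefore
\[
u\,dt=-dx/f,\qquad (1-u)\,dt=-w\,dc .
\]
Add and integrate, noting that $x(t)=\chi(c(t))$ whenever $\dot c(t)\ne0$. This gives \eqref{time}. Along an orbit $dX/dx=-\mu X/f$, so by \eqref{h}
\[
\frac{w_x}{w}=\frac{\mu'X-\mu}{f}-\frac{\mu'}{\mu}\Big(\frac{\mu X}{f}-1\Big)+\frac{\mu}{f}=\frac{\mu'}{\mu}.
\]
The monotonicity is strict because neither $\mu$ nor $h(\cdot,c)$ is constant on an interval.
\end{proof}

Fix an initial state $S^0=(x_0,s_0)$ with label $c_0$. We denote by $\Gamma(\ell,y)$ the trajectory made of the following phases, any of which may be empty.
\begin{enumerate}
\item Approach $\Delta$ and slide along it ($u=1$ below $\Delta$, $u=0$ above, $u=u_s\le 1$ on it), until the label equals $\ell$.
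\item Follow the orbit $\ell$ with $u=1$ until $x=y$.
\item Use $u=0$.
\end{enumerate}
For this trajectory, $\chi(c)=x_0\wedge\beta(c)$ when $c>\ell$, and $\chi(c)=y$ when $c<\ell$.

\begin{proposition}\label{iron}
Every optimal trajectory from a state $S^0\notin\T$ with $x_0>0$ is of the form $\Gamma(\ell,y)$, with $h(y,\ell)\le s^\star$.
\end{proposition}

\begin{proof}
Once positive, $s$ remains positive, and $s$ can stay at $0$ only if the state is at rest. So Lemma \ref{clock} applies to an optimal trajectory. With its notation, let
\[
I:=\{c\in[c_f,c_0]\;;\;h(\cdot,c)<s^\star\text{ on }[y,\chi(c)]\},\qquad \ell:=\sup I .
\]
We have $c_f\in I$ because the end point is in $\T$. The set $I$ is an interval because $h$ and $\chi$ are non-decreasing in $c$. By continuity, $h(y,\ell)\le s^\star$.

If $c<\ell$, then $w(\cdot,c)$ increases on $[y,\chi(c)]$, so
\[
w(\chi(c),c)\ge w(y,c).
\]
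If $c>\ell$, then $[y,\chi(c)]$ meets $[\alpha(c),\beta(c)]$, so $\alpha(c)\le\chi(c)\le x_0$ and $y\le\beta(c)$. To the right of $\alpha(c)$, the function $w(\cdot,c)$ decreases until $\beta(c)$ and then increases. Hence
\[
w(\chi(c),c)\ge w(x_0\wedge\beta(c),c).
\]

The bounds $\alpha(c)\le x_0$ and $y\le\beta(c)$ for $c>\ell$ show that phase 1 reaches the label $\ell$, at an abscissa not smaller than $y$. Thus $\Gamma(\ell,y)$, continued down to the label $c_f$, is admissible and has the same end point as the given trajectory. By \eqref{time} it is strictly faster unless the two functions $\chi$ agree almost everywhere. In that case the two trajectories coincide.
\end{proof}

\section{Optimal solutions with the constant control $u=0$}\label{sec-const}

For $x\le a$ and $s>b$, the control $u=0$ reaches the target in time
\[
T_0(x,s):=\int_b^s\frac{dr}{\mu(r)(M-x-r)} .
\]
We put $T_0:=0$ on $\T$, and we define the set where this control is optimal:
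\[
\E:=\{S\in\D\setminus\T\;;\;x\le a,\ V(S)=T_0(S)\}.
\]
An integration by parts gives
\begin{equation}\label{k}
k:=\frac1{\mu X}-\partial_xT_0=\frac{1}{\mu X}-\int_b^s\frac{dr}{\mu(r)(M-x-r)^2}=\frac{1-\varphi}{\mu(b)(M-x-b)} .
\end{equation}
Hence $\frac{d}{dt}T_0=ufk-1$. Any trajectory from a state with $x_0\le a$ and $s_0>b$ that reaches $\T$ therefore does so at the time
\begin{equation}\label{excess}
t_f=T_0(S^0)+\int_0^{t_f}uf\,k\,dt .
\end{equation}

\begin{proposition}\label{stop}\leavevmode
\begin{enumerate}[label=\roman*.]
\item $\E\subset\E_0$.
\item If $S^0\in\E_0$, and either $x_0\le x^\star$ or $f\le\mu X$ at $S^0$, then $u=0$ gives the only optimal trajectory.
\item $\E=\E_0$ if and only if no orbit leaves $\A$. This is the case when $x^\star=a$.
\end{enumerate}
\end{proposition}

\begin{proof}
i. If $x_0\le a$ and $S^0\notin\A$, the descent with $u=0$ passes through $(x_0,s_0\wedge s^\star)$, where $k<0$. A short burst of $u=1$ there makes the integral in \eqref{excess} negative.

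ii. Every trajectory stays on or below the orbit of $S^0$. If $f\le\mu X$ at $S^0$, this orbit descends from then on. By (P2) in the first case and (P1) in the second, $k>0$ as soon as $x<x_0$. Now apply \eqref{excess}.

iii. If no orbit leaves $\A$, then (P1) gives $k\ge0$ along every trajectory from $\E_0$, so $\E=\E_0$. Otherwise, some arc of an orbit meets $\A$ only at its initial point $P$. By (P2), $P$ is strictly below $\Delta$. Thus $\varphi(P)=1$ and $k<0$ just after $P$, and a short burst of $u=1$ shows that $P\in\E_0\setminus\E$. Finally, if $x^\star=a$ then $\A=\{x\le a\}$, which no orbit leaves.
\end{proof}

\section{Optimal synthesis in the non admissible case}

\subsection{Optimality result}\label{sec-main}

Let $\D^+:=\{S\in\D\;;\;x>x^\star,\ s\ge s^\star\}$ and $c^\star:=\gamma(x^\star)$. For $\ell\in[c_m,c^\star]$, let $P(\ell)$ be the first point of the orbit $\ell$ that belongs to $\A$ and has abscissa at most $\alpha(\ell)$. Call this abscissa $y(\ell)$. It is continuous in $\ell$, because $\varphi(x,h(x,\ell))$ is increasing in $x\le a\wedge\alpha(\ell)$ wherever it is positive.

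From a state $S\in\D^+$ with abscissa $x$ and label $c$, phase 1 can lower the label as far as $\ell_0(x):=\gamma(x\wedge x_m)$. For $\ell\in[\ell_0(x),c^\star]$, define
\begin{equation}\label{G}
G(x,\ell):=\int_\ell^{c^\star}w(x\wedge\beta(r),r)\,dr+\int_{y(\ell)}^a\frac{d\xi}{f(\xi)}+T_0(P(\ell)).
\end{equation}
Put $J(S):=[\ell_0(x),c\wedge c^\star]$. By \eqref{time}, for $\ell\in J(S)$ the duration of $\Gamma(\ell,y(\ell))$ is $G(x,\ell)$ plus a term independent of $\ell$.

\begin{proposition}\label{upper}
The optimal trajectories from $S^0\in\D^+$ are exactly the $\Gamma(\ell,y(\ell))$ for which $\ell$ minimizes $G(x_0,\cdot)$ on $J(S^0)$. If $c_0>\ell_0(x_0)$, then $\ell_0(x_0)$ is not a minimizer.
\end{proposition}

\begin{proof}
Let $\Gamma(\ell,y)$ be optimal, as in Proposition \ref{iron}. Phase 2 begins on or above $\Delta$, and ends at a point $P\in\E\cup\T\subset\A$ that is not above $\Delta$. Since $(\beta(\ell),s^\star)\notin\A$, we get $y\le\alpha(\ell)$. Proposition \ref{stop}.ii first gives $y\ge x^\star$, hence $\ell\le c^\star$. It then gives $y=y(\ell)$, because the orbit descends after $\alpha(\ell)$. This proves the first claim.

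Now let $\ell=\ell_0(x_0)<c_0$ and $y=y(\ell)$. Then $x_0\wedge\beta(\ell)=\alpha(\ell)=x_0\wedge x_m>x^\star$. So $y<\alpha(\ell)$ by (P2), and $w(y,\ell)<w(x_0\wedge\beta(\ell),\ell)$ by Lemma \ref{clock}. Replacing $\Gamma(\ell,y)$ by $\Gamma(\ell+\delta,y)$ changes the time needed to reach $P(\ell)$ by
\[
\int_\ell^{\ell+\delta}\big[w(y,c)-w(x_0\wedge\beta(c),c)\big]\,dc ,
\]
which is negative for small $\delta>0$.
\end{proof}

Let $\B$ be the set of states $S\in\D^+$ whose own label belongs to $J(S)$ and minimizes $G(x,\cdot)$ there. These are the states of $\D^+$ from which it is optimal to begin phase 2 at once. For $x^\star<x\le x_m$, the point $(x,s^\star)$ belongs to $\B$, since its interval $J$ is a single point.

For $x^\star<x<M-s^\star$, let $L(x)$ be the largest minimizer of $G(x,\cdot)$ on $[\ell_0(x),c^\star]$. For $x\ge\tilde x:=\beta(c^\star)$, the function $G(x,\cdot)$ does not depend on $x$. We set
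\begin{equation}\label{def}
\bar\ell:=L(\tilde x),\qquad \bar x:=\beta(\bar\ell),\qquad \zeta(x):=h\big(x\wedge\beta(L(x)),L(x)\big)\ge s^\star ,
\end{equation}
and we define the switching curve $\C_1:=\{(x,\zeta(x))\;;\;\zeta(x)>s^\star\}$.

\begin{proposition}\label{curve}\leavevmode
\begin{enumerate}[label=\roman*.]
\item One has $x_m<\bar x<M-s^\star$, and $(\bar x,s^\star)$ is the rightmost point of $\B\cap\Delta$.
\item $\B$ contains $\C_1$ and no state with $s>\zeta(x)$. Moreover $\zeta>s^\star$ on $(x^\star,\bar x)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Proposition \ref{upper}, applied to a state with $x+s>c^\star$, gives $L(x)>\ell_0(x)$. In particular $\bar\ell>c_m$, so $\bar x>x_m$. For $x\ge x_m$, Lemma \ref{clock} shows that
\begin{equation}\label{diff}
G(x,\ell)-G(\tilde x,\ell)=\int_\ell^{c^\star}\big[w(x\wedge\beta(c),c)-w(\beta(c),c)\big]\,dc
\end{equation}
is non-increasing in $\ell$, and constant for $\ell\le\gamma(x)$. For $x\ge\bar x$, the largest minimizer of $G(x,\cdot)$ on $J(x,s^\star)$ is therefore $\bar\ell$. It equals the label $\gamma(x)$ exactly when $x=\bar x$, which proves i.

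A point of $\C_1$ has label $L(x)$, and a state with $s>\zeta(x)$ has a larger label. This gives the first part of ii. For the second part we need $L(x)>\gamma(x)$. If $x\le x_m$, this is the inequality $L(x)>\ell_0(x)$. If $x_m<x<\bar x$, the monotonicity of \eqref{diff} gives $L(x)\ge\bar\ell>\gamma(x)$.
\end{proof}

We can now assemble the synthesis.

\begin{theorem}\label{main}
Assume H0, H1, $b<s^\star<M$ and \eqref{hyp}. Then the feedback
\[
u^\star[S]:=\left|\begin{array}{ll}
1&\text{if } S\in\B,\text{ or if } S\notin\E \text{ and } s<s^\star,\\
u_s(x)&\text{if } S\in\Delta\setminus(\B\cup\E),\\
0&\text{otherwise}
\end{array}\right.
\]
is optimal on $\D\setminus\T$. It equals $0$ on $\E$ and for $s>\zeta(x)$, and it equals $u_s$ on $\Delta$ for $x>\bar x$. It switches to $1$ at the prior saturation point $(\bar x,s^\star)$, where $\bar x>x_m$, and on the curve $\C_1$, which has a point over every $x\in(x^\star,\bar x)$.
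\end{theorem}

\begin{proof}
From $\E$, the control $u=0$ is optimal and the state remains in $\E$ until it reaches $\T$. By Proposition \ref{stop}.ii, this covers all states with $x\le x^\star$.

From $\D^+$, take the optimal trajectory with the largest $\ell$. It does not meet $\B$ before phase 2, since changing its tail there would give an optimal trajectory with a larger $\ell$. During phase 2, its points in $\D^+$ belong to $\B$, because tails are optimal. The following points, until $P(\ell)$, lie below $\Delta$ and outside $\A\supset\E$. Phase 3 lies in $\E$. So this trajectory obeys $u^\star$.

The remaining states lie below $\Delta$ and outside $\E$. By Proposition \ref{iron}, an optimal trajectory from such a state uses $u=1$ until it first meets $\Delta\cup\E\cup\T$. This first time exists because $V(S(t))=V(S^0)-t$ and $T_0$ are continuous. From there we continue as in the previous cases.

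The last two sentences of the theorem follow from Proposition \ref{curve}.
\end{proof}

\begin{corollary}\label{cor}
Under the same hypotheses, Statement (F) is true if and only if
\begin{enumerate}[label=(\alph*)]
\item no orbit leaves $\A$, and
\item $L(x)=\bar\ell$ for all $x\in(\bar x,M-s^\star)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition (a) is equivalent to $\E=\E_0$, by Proposition \ref{stop}. Condition (b) gives $\zeta=s^\star$ for $x>\bar x$. By continuity $\bar\ell$ then also minimizes $G(\bar x,\cdot)$, so descending to $\Delta$ is optimal on the line $x=\bar x$ too. Thus (a), (b) and Theorem \ref{main} give (F).

Conversely, suppose that (F) holds with some prior saturation abscissa $x'=\beta(\ell')$. Then $\E=\E_0$, which is (a). By Proposition \ref{upper}, $\ell'$ minimizes $G(x,\cdot)$ for all $x\ge x'$. For $x>x'$, Lemma \ref{clock} shows that $G(x,\cdot)-G(x',\cdot)$ is increasing on $[\ell',c^\star]$, so $L(x)=\ell'$. Taking $x$ large gives $\ell'=\bar\ell$, and (b) follows.
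\end{proof}

\subsection{Discussion when $f$ is concave and $1/\mu$ is convex}\label{sec-concave}

The formula in (F) prescribes nothing between $\Delta$ and $\C_1$, and we do not claim that $\B$ always fills this region. It does so under the following hypothesis.

\medskip
\noindent{\bf H2.} $f$ is concave, and $1/\mu$ is $C^2$ and convex on $(0,M)$.

\medskip
This covers a linear $f$ together with the Haldane law $\mu(s)=\bar\mu s/(K_s+s+s^2/K_i)$. For this class, the next result also gives the continuity of $\C_1$ conjectured in \cite[Remark 2]{R}.

\begin{proposition}\label{concave}
If H2 also holds, then (b) is satisfied, $\zeta$ is continuous, $\zeta(\bar x)=s^\star$, and
\[
\B=\{S\;;\;x^\star<x\le\bar x,\ s^\star\le s\le\zeta(x)\}.
\]
\end{proposition}

\begin{proof}
It is enough to show that each $G(x,\cdot)$ is decreasing and then increasing. Indeed, $L(x)$ is then the only local minimizer. So $L$ is continuous, $L(x)=\bar\ell$ for $x>\bar x$ by \eqref{diff}, and $\B=\{S\in\D^+\;;\;c\le L(x)\}$.

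Fix $x$ and let $\ell\in(\ell_0(x),c^\star)$. Write $y=y(\ell)$, $\alpha=\alpha(\ell)$, $p=x\wedge\beta(\ell)$ and $q=\mu'/\mu$. All functions below are evaluated along the orbit $\ell$. We have $y<\alpha$, and $h_x>0$ on $[y,\alpha]$, where we set $\theta:=h_c/h_x$.

On an initial interval of values of $\ell$, possibly empty, we have $y=a$. Afterwards $\varphi(y,h(y,\ell))=1$, with $\varphi_x>0$ and $\varphi_s\ge0$. By the implicit function theorem, $y$ is piecewise $C^1$ and $0\le-y'\le\theta(y)$. At junctions, derivatives are one-sided.

While $P(\ell)\in\T$, which happens on an initial interval, $y=a$ and $\partial_\ell G=-w(p)<0$. Afterwards \eqref{h}, \eqref{k} and \eqref{G} give
\[
\partial_\ell G=w(y)-w(p)-ky'=w(y)-w(p),
\]
since $k=0$ or $y'=0$. It therefore suffices to prove that
\[
\Phi(\ell):=\ln\frac{w(p)}{w(y)}=\int_y^pq\,d\xi
\]
has a negative derivative at each of its zeros. As $p$ is constant or $q$ vanishes there,
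\[
\Phi'=\int_y^pq'h_c\,d\xi-q|_{y}\,y' .
\]

On $[y,\alpha]$ we have $0<\mu X-f<\mu X$, and \eqref{h} yields
\[
\theta_x=\Big(\frac{\mu}{f}+\frac{\mu Xf'}{f^2}\Big)\frac{h_c}{h_x^2}>f'w\,\frac{(\mu X)^2}{(\mu X-f)^2}\ge f'w .
\]
On this interval $q\ge0$, and $q$ vanishes at $\alpha$. An integration by parts gives
\[
\int_y^\alpha q'h_c\,d\xi-q|_y\,y'\le\int_y^\alpha q'h_x\theta\,d\xi+(q\theta)|_y=-\int_y^\alpha q\,\theta_x\,d\xi<-\int_y^\alpha f'w_x\,d\xi .
\]

On $[\alpha,p]$ we use $h_c=fw(1+h_x)$ and the convexity of $1/\mu$, which reads $q'\le q^2$:
\[
q'h_c=(qfw)_x-f'w_x+(q'-q^2)fw\le(qfw)_x-f'w_x .
\]
The product $qfw$ vanishes at $\alpha$ and is non-positive at $p$. Adding the two parts, we obtain
\[
\Phi'<-\int_y^pf'w_x\,d\xi\le-f'(\alpha)\big(w(p)-w(y)\big).
\]
The last step holds because $f'$ is non-increasing, while $w_x\ge0$ on $[y,\alpha]$ and $w_x\le0$ on $[\alpha,p]$. The right-hand side vanishes when $\Phi=0$.
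\end{proof}

\section{Examples and discussion}\label{sec-ex}

We show that each condition of Corollary \ref{cor} can fail under the hypotheses of \cite[Theorem 1]{R}.

\paragraph{Case I: condition (a) fails.}
Take $f(x)=3x$, $\mu(s)=s/(1+s+s^2)$, $M=5$ and $a=3$. Then $s^\star=1$, $\mu\le1/3$ and $x_m=2/5$. By the integral expression in \eqref{k}, the number $k(1/4,1)$ is positive for $b$ near $1$ and tends to $-\infty$ as $b\to0$. Choose $b\in(0,1)$ so that it vanishes. Then $x^\star=1/4$, and \eqref{hyp} holds.

For $x\ge1$ we have $\mu X/f\le4/9$, so $h_x<-1/2$ and $h(1,3)>1$. By (P2), the orbit issued from $(3,0)\in\A$ has left $\A$ when $x=1$. By the proof of Proposition \ref{stop}.iii, a burst of $u=1$ strictly beats $u=0$ at some point of $\E_0$. By continuity it also does so at nearby interior points of $\E_0$. This contradicts (F) and \cite[Proposition 3]{R}.

\paragraph{Case II: condition (b) fails.}
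Let $\eps>0$ be small. Take $M=1/\eps$, $a=b=1$, $s^\star=3$ and $\mu=\eps m$, where $f$ and $m$ satisfy H0 and H1, $m(3)=4$, and
\[
\begin{array}{ll}
|m-1|\le\eps\ \text{ on }[1,3-\eps],\qquad&|m-2|\le\eps\ \text{ on }[3+\eps,\infty),\\[1mm]
|f-\frac12|\le\eps\ \text{ on }[1,2-\eps],&|f-8|\le\eps\ \text{ on }[2,\infty).
\end{array}
\]
On bounded sets $\mu X=m(s)(1+O(\eps))$. We find $\varphi(1,3)=3/4+O(\eps)$. Hence $x^\star=a=1$ and $x_m=2+O(\eps)$, so \eqref{hyp} and (a) hold.

All the trajectories considered below stay in $[1,7]^2$. There the slope $h_x$ is bounded, and it is bounded away from zero outside the strip $|x-2|\le\eps$. So an orbit stays in the strip $|s-3|\le\eps$ only over an $x$-length $O(\eps)$. Outside these two strips, and up to $O(\eps)$, the slope is
\[
-\tfrac34\ \text{ for }x>2,\ s>3;\qquad 3\ \text{ for }x<2,\ s>3;\qquad 1\ \text{ for }x<2,\ s<3 .
\]
Thus $\tilde x=6+O(\eps)$. An orbit with $\beta=2+d\le\tilde x$ has $\alpha=2-d/4+O(\eps)$, and it reaches $x=1$ above the target.

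Since $dt=-(dx+ds)/(\mu X)$, a trajectory ending at $(1,1)$ lasts
\[
\int_1^{s_0}\frac{ds}{m(s)}+K+O(\eps),\qquad\text{where } K:=\int_1^{x_0}\frac{dx}{m(s(x))}.
\]
Starting from $(x_0,3)$ and leaving $\Delta$ at $2+d$ gives
\[
K=\frac{x_0-2-d}{4}+\frac{5d}{8}+\Big(1-\frac d4\Big)+O(\eps)=\frac{x_0+2}{4}+\frac d8+O(\eps).
\]
Taking $x_0=7$ shows that $\bar x=2+O(\eps)$.

Now start from the point of the orbit $c^\star$ with abscissa $3>\bar x$. Following this orbit gives $K=1+O(\eps)$. Descending to $\Delta$ and then continuing optimally gives $K=5/4+O(\eps)$. So the descent is not optimal for small $\eps$. This contradicts (F) and \cite[Proposition 8]{R}.

\section{Conclusion}

Under the hypotheses of \cite[Theorem 1]{R}, the time formula \eqref{time} and the identity $w_x/w=\mu'/\mu$ determine the shape of all optimal trajectories. This has three consequences for operating the landfill.
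\begin{itemize}
\item The prior saturation point and the switching curve are found by minimizing the function $G(x,\cdot)$ of one variable.
\item Stopping the pump is optimal on all of $\E_0$ exactly when full re-circulation cannot carry the state out of $\E_0\cup\T$.
\item For Haldane growth with linear solubilization, this is the only condition to check before using the feedback of \cite{R}, and the switching curve is continuous.
\end{itemize}
The case $x^\star=0$, which is the subject of \cite[Theorem 2]{R}, has not been treated here.

\begin{thebibliography}{99}

\bibitem{A} K. J. Arrow, \emph{Optimal capital policy with irreversible investment}, Technical Report 146, Institute for Mathematical Studies in the Social Sciences, Stanford University, 1966.

\bibitem{BC} T. Bayen and O. Cots, Tangency property and prior-saturation points in minimal time problems in the plane, arXiv:1911.03652.

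\bibitem{BMM} T. Bayen, F. Mairet and M. Mazade, Analysis of an optimal control problem connected to bioprocesses involving a saturated singular arc, \emph{Discrete Contin. Dyn. Syst. Ser. B} 20 (2015).

\bibitem{F} A. F. Filippov, On certain questions in the theory of optimal control, \emph{J. SIAM Control Ser. A} 1 (1962), 76--84.

\bibitem{Mi} A. Miele, Extremization of linear integrals by Green's theorem, in \emph{Optimization Techniques} (G. Leitmann, ed.), Academic Press, 1962.

\bibitem{My} R. B. Myerson, Optimal auction design, \emph{Math. Oper. Res.} 6 (1981), 58--73.

\bibitem{R} A. Rapaport, T. Bayen, M. Sebbah, A. Donoso and A. Torrico, Dynamical modelling and optimal control of landfills, arXiv:1411.7707. Journal version: \emph{Math. Models Methods Appl. Sci.} 26 (2016), 901--929.

\bibitem{SJ} H. Sch\"attler and M. Jankovic, A synthesis of time-optimal controls in the presence of saturated singular arcs, \emph{Forum Math.} 5 (1993).

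\bibitem{SS} M. Spence and D. Starrett, Most rapid approach paths in accumulation problems, \emph{Internat. Econom. Rev.} 16 (1975), 388--403.

\bibitem{To} D. M. Topkis, Minimizing a submodular function on a lattice, \emph{Oper. Res.} 26 (1978), 305--321.

\end{thebibliography}
\end{document}
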